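# A Short Proof of a Corrected Edge Set Half-Trek Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge set half-trek criterion of (Chen, Tian, and Pearl 2014) identifies a group of coefficients in a linear structural equation model by solving a system of linear equations. The difficult step in justifying it is to show that the matrix of the system is generically invertible. We prove this, for recursive and non-recursive models alike, by a short induction that uses only the pigeonhole principle and row operations. The other two assertions of the published theorem, that the coefficients satisfy the system and that they are identifiable, are false as stated, and we give a counterexample with four variables. We prove that the system is satisfied exactly when certain paths from the instruments to the remaining parents of the outcome are absent. We prove identifiability provided that no half-trek leads from an instrument to a remaining parent and that the coefficients which the criterion requires beforehand are identifiable.

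## Introduction

A linear structural equation model (SEM) expresses each variable as a linear function of its direct causes plus an error. Before the coefficients of such a model can be estimated, or used to test it, one must know that they are determined by the covariance matrix. The half-trek criterion of (Foygel, Draisma, and Drton 2012) is a graphical condition that guarantees this for all the edges into a variable at once. Theorem 1 of (Chen, Tian, and Pearl 2014) adapts the criterion to smaller sets of edges, and is the basis of their algorithm for listing overidentifying constraints.

That theorem starts from a set $E$ of edges into a node $v$ and a set $Y$ of instruments, and builds a square matrix $\mathbf A$ and a vector $\mathbf b$. It asserts that $\mathbf A$ is invertible, that the coefficients of $E$ solve the system $\mathbf A\beta=\mathbf b$, and that they are identifiable. For invertibility it relies on the argument of Foygel, Draisma, and Drton, which expands $\det\mathbf A$ over systems of paths and shows that one of the resulting monomials does not cancel.

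In this paper, we replace that argument with an observation about counting. The criterion provides $k$ instruments and $k$ disjoint directed paths. If every path contains an instrument, then each contains exactly one, and the parameters can be chosen to make $\mathbf A$ a permutation matrix. If some path contains none, then its column can be turned into a unit vector and removed. We never expand the determinant over paths, choose a minimal system of paths, or exchange segments between paths.

The published theorem cannot be proved exactly as printed, because its second and third assertions are false. Its proof takes for granted that the instruments are unrelated to the parents of $v$ outside $E$, and this does not follow from its hypotheses. We prove the first assertion with no added hypothesis. We prove the second under a path condition that is necessary as well as sufficient. We prove the third whenever that condition, or even a weaker one, holds at each stage of the identification.

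## Related Work

The closest earlier proof is in Section 9 and the supplement of (Foygel, Draisma, and Drton 2012). It writes $\det\mathbf A$ as a power series using the rules of (Wright 1921), selects a system of half-treks of least total length, and proves that no other system of treks has the same monomial. A version for subsets of edges appears in (Weihs et al. 2018). Related determinants have been treated with the Lindström–Gessel–Viennot lemma (Sullivant, Talaska, and Draisma 2010; Barber et al. 2022) and through uniqueness of path monomials (Sturma and Drton 2025). In acyclic graphs, one can also rearrange the paths to meet the ordering condition for the instrumental sets of (Brito and Pearl 2002), as in (Chen, Kumor, and Bareinboim 2017).

We borrow several ideas. Showing that a determinant is nonzero by specializing parameters is standard in this literature. The use of error terms as instruments goes back at least to (Hausman and Taylor 1983), and (Mareis, Sturma, and Drton 2026) write $\mathbf A$ as a covariance matrix between instruments and parents, as we do. Subtracting known effects from a variable gives the auxiliary variables of (Chen, Pearl, and Bareinboim 2016). To our knowledge, the induction in Lemma 1 is new.

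Conditions that exclude paths to the remaining parents occur in (Chen 2015) and (Weihs et al. 2018), and the one in our Theorem 1(c) is Chen's. It was introduced to handle arbitrary edge sets, and (Chen 2015) describes the resulting criterion as equivalent to the 2014 criterion on connected edge sets. Our counterexample shows that it cannot be omitted for those sets either.

## Preliminaries

Let $G=(V,D,B)$ be a graph with directed edges $D$, bidirected edges $B$, and no self-loops. Directed cycles are permitted. The associated model is

$$X_w=\sum_{u\in Pa(w)}\lambda_{uw}X_u+\epsilon_w,\qquad w\in V,$$

where $Pa(w)$ is the set of parents of $w$. The matrix $\Lambda=(\lambda_{uw})$ vanishes outside $D$, and $I-\Lambda$ is invertible. The errors have a positive definite covariance matrix $\Omega=(\omega_{uw})$ whose off-diagonal entries vanish outside $B$. We write $Sib(w)$ for the nodes joined to $w$ by a bidirected edge. With $M=(I-\Lambda)^{-1}$, we have $X=M^T\epsilon$, and the covariance matrix of $X$ is $\Sigma=M^T\Omega M$. We do not standardize the variables, since rescaling them affects none of our conclusions.

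The free entries of $\Lambda$ and $\Omega$ range over a nonempty open set, and we regard covariances as rational functions of them. Equations are identities between such functions. A matrix is *invertible* if its determinant is not the zero function, in which case it is invertible for almost all parameter values. Let $F$ be the field generated over $\mathbb R$ by the entries of $\Sigma$. An edge is *identifiable* if its coefficient belongs to $F$, that is, if a rational formula in $\Sigma$ gives the coefficient for almost all parameter values.

Paths may repeat nodes and may have length zero. A path is *unblocked* if no two consecutive edges meet head to head. A *half-trek* from $x$ to $w$ is a path of the form

$$x\to\cdots\to w\qquad\text{or}\qquad x\leftrightarrow r\to\cdots\to w,$$

where the directed part may consist of a single node. We write $htr(x)$ for the set of nodes that can be reached from $x$ by a half-trek, including $x$ itself.

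For small $\Lambda$ we have $M=I+\Lambda+\Lambda^2+\cdots$, so $M_{uw}$ vanishes unless there is a directed path from $u$ to $w$. It follows that

$$
\begin{aligned}
\operatorname{Cov}(\epsilon_x,X_w)&=[\Omega M]_{xw}=0&&\text{unless } w\in htr(x),\\
\operatorname{Cov}(X_x,X_w)&=[M^T\Omega M]_{xw}=0&&\text{unless an unblocked path joins $x$ and $w$.}
\end{aligned}\tag{1}
$$

When the path in question exists, the same formulas show that the covariance is positive if all error variances are $1$ and all edge parameters are small and positive.

## An Instrument that Reaches Two Unconnected Parents

Consider the model on the nodes $y,p,q,v$ with edges

$$p\to v,\qquad q\to v,\qquad y\leftrightarrow p,\qquad y\leftrightarrow q,\qquad p\leftrightarrow v,\qquad q\leftrightarrow v.\tag{2}$$

No unblocked path joins $p$ and $q$, so one might hope to ignore $q$ and compute $\lambda_{pv}$ as $\Sigma_{yv}/\Sigma_{yp}$. However,

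$$\Sigma_{yp}=\omega_{yp},\qquad \Sigma_{yv}=\lambda_{pv}\omega_{yp}+\lambda_{qv}\omega_{yq}.$$

In fact, $\Sigma$ does not determine $\lambda_{pv}$ at all. The variable $U=\omega_{yq}X_p-\omega_{yp}X_q$ is uncorrelated with $\epsilon_y$, and for every real $t$,

$$X_v=(\lambda_{pv}+t\omega_{yq})X_p+(\lambda_{qv}-t\omega_{yp})X_q+(\epsilon_v-tU).$$

The new error $\epsilon_v-tU$ is uncorrelated with $\epsilon_y$, which is all that the graph requires of it. The new error vector is an invertible linear transform of the old one, so its covariance matrix is positive definite. Hence, whenever $\omega_{yq}\ne0$, every value of $\lambda_{pv}$ is compatible with the same $\Sigma$.

## Proving the Edge Set Half-Trek Criterion

### Identification

We first recall the criterion. Let $E$ be a set of directed edges with a common head $v$. We write $P$ for the set of their tails, and call $Q=Pa(v)\setminus P$ the set of *remaining parents* of $E$.

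**Definition 1.** (Foygel, Draisma, and Drton 2012) *The* right side *of a half-trek is the set of nodes in its directed part. A system of half-treks has* no sided intersection *if their starting nodes are distinct and their right sides are disjoint.*

**Definition 2.** (Chen, Tian, and Pearl 2014) *A set $Y\subseteq V$ satisfies the* half-trek criterion *for $E$ if*

*(i) $|Y|=|E|$,*

*(ii) $Y$ contains neither $v$ nor a sibling of $v$, and*

*(iii) some system of half-treks from $Y$ to $P$ has no sided intersection.*

**Definition 3.** *An* identification sequence *is a list $(E_1,Y_1),\dots,(E_m,Y_m)$, where $E_j$ has head $v_j$, such that $Y_j$ satisfies the half-trek criterion for $E_j$, and every directed edge from $htr(v_j)$ into $Y_j$ belongs to $E_1\cup\dots\cup E_{j-1}$.*

Chen, Tian, and Pearl call $E$ a *connected edge set* if $P$ is a class of the finest partition of $Pa(v)$ that keeps together any two parents joined by an unblocked path. They call $Y$ *HT-admissible* for $E$ if it satisfies Definition 2 and its members in $htr(v)$ meet a recursive ordering condition, their Definition 6. We use that condition only to the extent that it makes $(E,Y)$ the last term of an identification sequence.

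Write $Y=\{y_1,\dots,y_k\}$ and $P=\{p_1,\dots,p_k\}$. For any set of nodes $H\supseteq htr(v)$, define

$$
Z_y=\begin{cases}\epsilon_y,&y\in H,\\ X_y,&y\notin H,\end{cases}
\qquad
\mathbf A_{ij}=\operatorname{Cov}(Z_{y_i},X_{p_j}),\qquad
\mathbf b_i=\operatorname{Cov}(Z_{y_i},X_v).
$$

Since $\operatorname{Cov}(\epsilon_y,X_w)=[(I-\Lambda)^T\Sigma]_{yw}$, the choice $H=htr(v)$ gives exactly the matrix and vector of (Chen, Tian, and Pearl 2014). Their theorem states that if $Y$ is HT-admissible for a connected edge set $E$, then $\mathbf A$ is invertible, $\mathbf A\Lambda_{P,v}=\mathbf b$, and $E$ is identifiable.

In model (2), the set $E=\{p\to v\}$ is connected. The set $Y=\{y\}$ satisfies Definition 2 through the half-trek $y\leftrightarrow p$, and it is HT-admissible because $y\notin htr(v)=\{v,p,q\}$. We have seen that the equation and identifiability both fail there. The following is the corrected statement.

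**Theorem 1.** *Let $E$ be a set of directed edges with head $v$, connected or not. Let $Y$ satisfy the half-trek criterion for $E$, and let $H\supseteq htr(v)$.*

*(a) The matrix $\mathbf A$ is invertible.*

*(b) The equation $\mathbf A\Lambda_{P,v}=\mathbf b$ holds if and only if there is no half-trek from $Y\cap H$ to $Q$ and no unblocked path from $Y\setminus H$ to $Q$.*

*(c) If there is no half-trek from $Y$ to $Q$, and every directed edge from $htr(v)$ into $Y$ is identifiable, then $E$ is identifiable.*

The next lemma contains all of the combinatorics. Because we only need to show that a polynomial is nonzero, we may evaluate it at a symmetric matrix $\Omega$ that is not positive definite. In that case $\operatorname{Cov}$ denotes the bilinear form with $\operatorname{Cov}(\epsilon_u,\epsilon_w)=\omega_{uw}$.

**Lemma 1.** *Let $R_1,\dots,R_k$ be disjoint, linearly ordered sets of nodes, and write $u<w$ if $u$ precedes $w$ in one of them. Let $y_1,\dots,y_k$ be distinct nodes such that each $R_i$ contains $y_i$ or a sibling of $y_i$. For arbitrary real numbers $c_{iu}$, put*

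$$L_i=\epsilon_{y_i}+\sum_{u<y_i}c_{iu}\epsilon_u,\qquad S_j=\sum_{u\in R_j}\epsilon_u.$$

*Then $\det[\operatorname{Cov}(L_i,S_j)]\neq0$ for some symmetric $\Omega$ whose off-diagonal entries vanish outside $B$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial.

Suppose that every $R_j$ contains one of the nodes $y_i$. By the pigeonhole principle, each contains exactly one. Set $\omega_{y_iy_i}=1$ for all $i$, and set all other entries to $0$. Then $\operatorname{Cov}(L_i,S_j)$ is $1$ if $y_i\in R_j$ and $0$ otherwise, so we have a permutation matrix.

Otherwise some set, say $R_k$, contains none of the $y_i$. It then contains a sibling $r$ of $y_k$, and its errors occur in no $L_i$ and in no $S_j$ with $j<k$. Subtract multiples of $L_k$ from the other $L_i$ to eliminate $\epsilon_{y_k}$ from them. This preserves the determinant. It also preserves the form of $L_i$, which changes only if $y_k<y_i$.

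By induction, choose $\Omega$ so that the leading minor of order $k-1$ is nonzero. This minor does not involve the rows and columns of $\Omega$ indexed by $R_k$. Reset them to zero, except for $\omega_{y_kr}=\omega_{ry_k}=1$. Now $\operatorname{Cov}(L_i,S_k)$ is the coefficient of $\epsilon_{y_k}$ in $L_i$. The last column is therefore $(0,\dots,0,1)^T$, and the determinant equals the nonzero minor. □

*Proof of Theorem 1.* (a) Take the half-treks given by Definition 2, and number $P$ so that the $i$th runs from $y_i$ to $p_i$. Delete any cycles from their directed parts, and let $R_i$ be the $i$th right side, ordered along the path. Set $\lambda_{uw}=1$ on the directed edges of these half-treks and $\lambda_{uw}=0$ elsewhere. The chosen edges form disjoint paths, so $\det(I-\Lambda)=1$ and

$$X_w=\epsilon_w+\sum_{u<w}\epsilon_u\qquad\text{for all } w\in V.$$

Thus $X_{p_j}=S_j$, and $Z_{y_i}$ has the form of $L_i$ whether it equals $\epsilon_{y_i}$ or $X_{y_i}$. By Lemma 1, the rational function $\det\mathbf A$ takes a nonzero value.

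(b) For each $y\in Y$ we have $\operatorname{Cov}(Z_y,\epsilon_v)=0$. This follows from Definition 2(ii) if $y\in H$, and from (1) if $y\notin H$. Taking the covariance of $Z_{y_i}$ with the structural equation for $X_v$ gives

$$\mathbf b_i-[\mathbf A\Lambda_{P,v}]_i=\sum_{q\in Q}\lambda_{qv}\operatorname{Cov}(Z_{y_i},X_q).\tag{3}$$

If the paths named in (b) are absent, every term on the right vanishes by (1). If one of them starts at $y_i$, the right side is positive at the parameter values described after (1).

(c) Let $\mathcal W$ consist of the variables $X_u$ with $u\notin htr(v)$, together with

$$X_y-\sum_{u\in Pa(y)\cap htr(v)}\lambda_{uy}X_u\;=\;\epsilon_y+\sum_{u\in Pa(y)\setminus htr(v)}\lambda_{uy}X_u,\qquad y\in Y.\tag{4}$$

Consider the following linear system in unknowns $\beta_w$:

$$\sum_{w\in Pa(v)}\operatorname{Cov}(W,X_w)\,\beta_w=\operatorname{Cov}(W,X_v),\qquad W\in\mathcal W.\tag{5}$$

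The left side of (4) shows that its coefficients lie in $F$. The right side, with (1) and Definition 2(ii), shows that every $W\in\mathcal W$ is uncorrelated with $\epsilon_v$. So $\beta_w=\lambda_{wv}$ is a solution. Since the system is consistent, Gaussian elimination gives a solution $\beta$ with entries in $F$.

By (4), each $\epsilon_y$ with $y\in Y$ is a linear combination of members of $\mathcal W$. Both solutions therefore also satisfy (5) with $W=\epsilon_y$, where the terms with $w\in Q$ vanish by (1). Subtracting gives $\mathbf A(\beta_P-\Lambda_{P,v})=0$, with $\mathbf A$ formed from $H=V$. By (a), $\Lambda_{P,v}=\beta_P$, whose entries lie in $F$. □

To illustrate the induction, take $Y=\{1,2,3\}$ outside $H$, with the half-treks $1\to2\to3$, $2\leftrightarrow4$ and $3\leftrightarrow5$. The rows of $\mathbf A$ come from $\epsilon_1$, $\epsilon_1+\epsilon_2$ and $\epsilon_1+\epsilon_2+\epsilon_3$. The right side $\{4\}$ contains no member of $Y$, so we subtract the second row from the third and remove the second half-trek. Next we remove the half-trek with right side $\{5\}$. The one that is left falls under the first case of the lemma. We arrive at $\omega_{11}=\omega_{24}=\omega_{35}=1$, with the other free entries of $\Omega$ equal to zero, and at this point

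$$\mathbf A=\begin{pmatrix}1&0&0\\1&1&0\\1&1&1\end{pmatrix}.$$

The recursive form of the criterion is now immediate.

**Corollary 1.** *Let $(E_1,Y_1),\dots,(E_m,Y_m)$ be an identification sequence in which no $Y_j$ has a half-trek to a remaining parent of $E_j$. Then every $E_j$ is identifiable.*

*Proof.* Apply Theorem 1(c) to $E_1,\dots,E_m$ in turn. □

A half-trek is an unblocked path, so the path condition in (b) implies the one in (c). Corollary 1 therefore gives the identifiability claimed in (Chen, Tian, and Pearl 2014) in every case where the linear systems solved by their procedure are valid.

The condition in (b) holds automatically in the following cases.

1. *$E$ contains all the edges into $v$.* Then $Q$ is empty. Since $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, we recover Theorem 1 of (Foygel, Draisma, and Drton 2012) in full.
2. *$E$ is connected and each $y\in Y$ has a directed path to $P$.* An unblocked path from $y$ to $Q$ would extend to one from $P$ to $Q$, and none exists.
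3. *$E$ is connected in a coarser sense,* in which two parents are also kept together whenever some node outside $\{v\}\cup Sib(v)$ has a half-trek to one and an unblocked path to the other. Each $y\in Y$ has a half-trek to $P$, so it has no unblocked path to $Q$. With this change to the definition of a connected edge set, the published theorem holds word for word.

Theorem 1 also covers the linear system of (Chen 2015). To obtain it, let $H$ consist of $htr(v)$ and the nodes joined to $Q$ by an unblocked path. The condition in (b) then says only that there is no half-trek from $Y$ to $Q$.

### Overidentifying Constraints

The constraints in (Chen, Tian, and Pearl 2014) come from adding a row to the linear system, and they need the same correction. For a node $w$, let $\mathbf a_w$ be the vector with entries $\operatorname{Cov}(Z_w,X_{p_j})$, and let $b_w=\operatorname{Cov}(Z_w,X_v)$.

**Corollary 2.** *In the setting of Theorem 1, let $w\notin\{v\}\cup Sib(v)$. If the path condition in (b) holds with $Y\cup\{w\}$ in place of $Y$, then $\mathbf a_w^T\mathbf A^{-1}\mathbf b=b_w$.*

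*Proof.* The calculation that gave (3) applies to $w$ and yields $b_w=\mathbf a_w^T\Lambda_{P,v}$. By Theorem 1(a) and (b), $\Lambda_{P,v}=\mathbf A^{-1}\mathbf b$. □

Once the coefficients that occur in this identity have been identified, it becomes an equation in $\Sigma$ alone. The path condition cannot be dropped. If we add to model (2) a node $w$ with $w\leftrightarrow p$ and $w\leftrightarrow q$, the identity would read $\Sigma_{wp}\Sigma_{yv}/\Sigma_{yp}=\Sigma_{wv}$. This fails whenever $\lambda_{qv}(\omega_{wp}\omega_{yq}-\omega_{wq}\omega_{yp})\neq0$.

## Conclusion

We have shown that generic invertibility of the half-trek matrix follows from an induction that removes one half-trek at a time. This gives a short, self-contained proof of the half-trek criterion, and of its edge set version once paths to the remaining parents are excluded. The exclusion in Theorem 1(b) is necessary for the linear system to be valid, and procedures that use the system to compute coefficients or list constraints should check it.
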